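# Multi-step inertial Tseng's extragradient method for quasimonotone variational inequalities: the exact range of constant inertia, and convergence under slowly varying inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tseng's extragradient method in Hilbert space with $k$ inertial terms and an Armijo-like rule with constant $\mu$. The operator is quasimonotone, uniformly continuous on bounded sets, and has a sequentially weakly lower semicontinuous norm on the feasible set. The dual problem is solvable, and the feasible zeros that do not solve it contain no weak continuum. For every $k$ we determine exactly the constant inertial parameters for which the method converges weakly on all such problems. For any other choice, some run fails to converge on a smooth Lipschitz pseudomonotone problem of dimension at most three. For monotone operators, the exact range is obtained by replacing $\mu$ with $\mu^2$. Convergence persists when the parameters move in a compact subset of the interior of the range with sufficiently small jumps, even if they depend on the iterates. It is then linear for Lipschitz, strongly pseudomonotone operators.

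*Mathematics Subject Classification (2020):* 47J20, 47J25, 49J40, 65K15.

*Key words:* Quasimonotone variational inequalities, Tseng's extragradient method, multi-step inertia, Armijo-like step size, necessary and sufficient conditions.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:H\to H$ is continuous. The variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle Fx^*,z-x^*\rangle\ge0\quad\forall z\in C.\tag{1}$$
We write $S$ for its solution set, and $S_D$ for the set of $x^*\in C$ with $\langle Fz,z-x^*\rangle\ge0$ for all $z\in C$. Continuity gives $S_D\subset S$.

Korpelevich's extragradient method [12] solves monotone Lipschitz problems with two projections per step. Tseng [21] replaced the second projection by an explicit correction:
$$y_n=P_C(x_n-\lambda_nFx_n),\qquad x_{n+1}=y_n-\lambda_n(Fy_n-Fx_n).\tag{2}$$
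Liu and Yang [14] extended (2) to quasimonotone operators with finitely many zeros in $C\setminus S_D$. Wang, Liu and Yang [22] weakened finiteness to a uniform separation condition.

Inertial methods, which go back to Polyak [19] and Alvarez and Attouch [1], take each step from an extrapolated point $w_n$. Thong and Hieu [20] combined (2) with one inertial term and the Armijo-like test $\lambda_n\|Fw_n-Fy_n\|\le\mu\|w_n-y_n\|$. Boţ, Sedlmayer and Vuong [3] treated Lipschitz operators. In the unrelaxed case they allow nonnegative nondecreasing inertial parameters with limit below $\theta_*(\mu)$, where $\theta_*(\nu)$ is the positive root of
$$2\nu\theta^2+(3-\nu)\theta=1-\nu.\tag{3}$$

Schemes with longer memory were studied by Combettes and Glaudin [4] and by Iyiola and Shehu [11]. Mewomo, Nwokoye and Okeke [15] used
$$w_n=x_n+\theta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2})$$
with the Armijo-like test and proved the following.

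**Theorem 1.1** ([15, Theorem 4.4]). *Let $S_D\ne\emptyset$. Let $F$ be uniformly continuous and quasimonotone on $H$, have no zero in $C$, and satisfy*
$$\{s_n\}\subset C,\ s_n\rightharpoonup s\ \Longrightarrow\ \|Fs\|\le\liminf\|Fs_n\|.\tag{4}$$
*Suppose that $0\le\theta<\frac{1-\mu}{3+\mu}$, that $\beta\le0$ obeys the lower bound in [15, Assumption 3.2(b)], and that*
$$E:=1-\mu-(3-\mu)(\theta-\beta)+4\theta\beta-2\mu(\theta^2+\beta^2)>0.\tag{5}$$
*Then $\{x_n\}$ converges weakly to a point of $S_D$.*

Peng, Luo and Adamu [18] recently changed the step size rule but kept essentially the same parameter conditions. In all of [11, 15, 18], a negative $\beta$ only tightens the restriction on $\theta$, and $\theta$ stays below $1/3$.

We determine the true range, for any number $k$ of inertial terms. It is a convex set $\mathcal A_k(\mu)$, defined by the positivity of one cosine polynomial. Our contributions are:

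(i) Under hypotheses on $F$ weaker than those of Theorem 1.1 (Assumption 3.1), the method converges weakly for all constant parameters in $\mathcal A_k(\mu)$ (Theorem 4.6).

(ii) The parameters may also vary in a compact subset of the interior of this set, provided their jumps are small enough. They need not be monotone or convergent, and may depend on the iterates.

(iii) For constant parameters, $\mathcal A_k(\mu)$ is exact, boundary included, already for the problems of Theorem 1.1. For monotone operators the exact set is $\mathcal A_k(\mu^2)$ (Theorem 4.7 and Corollary 4.8).

(iv) In setting (ii), convergence is linear for Lipschitz, strongly pseudomonotone operators. On an ill-conditioned scalar model, two constant inertial terms with $\beta<0$ can be strictly faster than any admissible single term, and no number of terms gains more than a factor $2/(1+\mu)$ within $\mathcal A_k(\mu)$ (Section 5).

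Several of our tools are borrowed. Frequency conditions and their quadratic Lyapunov functions come from control theory; see [9, 13, 23] for their use in first-order methods. The weights of Lemma 4.3 extend the one-step weights of Attouch and Cabot [2], and freezing slowly varying coefficients is classical [7]. Rotating orbits were used to test inertial methods in [5, 10]. Our treatment of cluster points combines arguments of [14, 15, 17].

## 2. Preliminaries

We write $N_C$ for the normal cone, so that $y=P_Cx$ if and only if $y\in C$ and $x-y\in N_C(y)$.

**Definition 2.1.** The operator $F$ is called

(i) *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$;

(ii) *pseudomonotone* if $\langle Fy,x-y\rangle\ge0$ implies $\langle Fx,x-y\rangle\ge0$;

(iii) *$\alpha$-strongly pseudomonotone* ($\alpha>0$) if $\langle Fy,x-y\rangle\ge0$ implies $\langle Fx,x-y\rangle\ge\alpha\|x-y\|^2$;

(iv) *quasimonotone* if $\langle Fy,x-y\rangle>0$ implies $\langle Fx,x-y\rangle\ge0$.

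Each property is required for all $x,y\in H$. A monotone operator multiplied by a positive function is pseudomonotone, and $S=S_D$ for pseudomonotone $F$.

A *weak continuum* is a weakly compact, weakly connected set with more than one point. Such a set is uncountable.

**Lemma 2.2** ([6]). *For $w,f\in H$, the function $\lambda\mapsto\|w-P_C(w-\lambda f)\|/\lambda$ is nonincreasing on $(0,\infty)$.*

**Lemma 2.3** (Fejér and Riesz [8]). *Let $T\not\equiv0$ be a nonnegative cosine polynomial of degree at most $k$.*

*(a) $T(\omega)=|D(e^{i\omega})|^2$ for a real polynomial $D$ of degree at most $k$ with no zero in the open unit disc.*

*(b) $-\int_0^\pi T\cos\omega\,d\omega\le\cos\frac{\pi}{k+2}\int_0^\pi T\,d\omega$, and equality holds for some such $T$.*

Let $\tau$ denote the shift $(\tau a)_n=a_{n-1}$.

**Lemma 2.4.** *Let $a=\{a_n\}\subset H$.*

*(a) Let $f$ be a real polynomial with no zero in the closed unit disc. If $f(\tau)a$ is bounded, so is $a$. If $f(\tau)a\to0$, then $a\to0$.*

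*(b) If $a$ is bounded and $(1-\tau)^ma\to0$ for some $m\ge1$, then $(1-\tau)a\to0$.*

*(c) Suppose that $a$ is bounded, $(1-\tau)a\to0$, and $a$ does not converge weakly. Then its set $\Omega$ of weak cluster points contains a weak continuum avoiding any prescribed point.*

*Proof.* (a) After complexification, it suffices to treat a factor $1-\rho\tau$ with $|\rho|<1$. For such a factor the claim follows by summing a geometric series.

(b) By induction it suffices to take $m=2$. For fixed $N$ we have $a_{n+N}-a_n-N(a_{n+1}-a_n)\to0$. Hence $\limsup\|a_{n+1}-a_n\|\le2\sup\|a_n\|/N$ for every $N$.

(c) The sequence lies in a closed ball of a separable closed subspace. The weak topology of this ball is compact and is given by a metric dominated by the norm. If $\Omega$ split into two disjoint nonempty compact sets, the sequence would pass between them infinitely often with steps tending to zero. It would then have a cluster point in neither set. So $\Omega$ is connected, as in Ostrowski's theorem [17]. Finally, every nonempty open subset of a nondegenerate metric continuum contains a nondegenerate continuum [16, Corollary 5.5]. $\square$

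## 3. Proposed method

Fix $k\ge1$. For $\boldsymbol\theta=(\theta_1,\dots,\theta_k)\in\mathbb R^k$ put
$$q(\zeta)=1-\sum_{j=1}^k\theta_j\zeta^j,\qquad \Pi(\zeta)=(1-\zeta)q(\zeta)=\sum_{j=0}^{k+1}\pi_j\zeta^j.$$
Since $\Pi(1)=0$, the function
$$T(\omega)=\frac{\operatorname{Re}\Pi(e^{i\omega})}{1-\cos\omega}=-\sum_{j\ge1}\pi_j\,\frac{1-\cos j\omega}{1-\cos\omega}\tag{6}$$
is a cosine polynomial of degree at most $k$. For $\nu\in(0,1)$ define
$$\Phi_\nu(\omega)=(1+\nu)T(\omega)-2\nu|q(e^{i\omega})|^2,$$
$$\mathcal A_k(\nu)=\{\boldsymbol\theta:\Phi_\nu>0\text{ on }(0,\pi]\},\qquad\mathcal A_k^\circ(\nu)=\{\boldsymbol\theta:\Phi_\nu>0\text{ on }[0,\pi]\}.$$
Equivalently, $\boldsymbol\theta\in\mathcal A_k(\nu)$ if and only if
$$(1+\nu)\operatorname{Re}\Pi(\zeta)>\nu|\Pi(\zeta)|^2\quad\text{whenever }|\zeta|=1,\ \zeta\ne1.\tag{7}$$
For each $\omega$, $\Phi_\nu(\omega)$ is concave in $\boldsymbol\theta$ and equals $1-\nu$ at $\boldsymbol\theta=0$. So both sets are convex, and $\mathcal A_k^\circ(\nu)$ is the interior of $\mathcal A_k(\nu)$. They grow as $\nu$ decreases.

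**Assumption 3.1.**

(i) $S_D\neq\emptyset$.

(ii) $F$ is uniformly continuous on bounded sets.

(iii) If $s_n\in C$, $s_n\rightharpoonup s$, $b_n\in Fs_n+N_C(s_n)$ and $b_n\to0$, then $s\in S$.

(iv) $S\setminus S_D$ contains no weak continuum.

**Assumption 3.2.** Let $\nu=\mu$; if $F$ is monotone, $\nu=\mu^2$ is also allowed. The vectors $\boldsymbol\theta_n=(\theta_{n,1},\dots,\theta_{n,k})$ satisfy one of the following.

(a) $\boldsymbol\theta_n\equiv\boldsymbol\theta\in\mathcal A_k(\nu)$.

(b) For some compact $K\subset\mathcal A_k^\circ(\nu)$ and all large $n$, we have $\boldsymbol\theta_n\in K$ and $\|\boldsymbol\theta_{n+1}-\boldsymbol\theta_n\|\le\delta$. Here $\delta=\delta(K,\nu)>0$ is the constant of Lemma 4.3.

In particular, (b) holds if $\{\boldsymbol\theta_n\}$ is bounded, $\boldsymbol\theta_{n+1}-\boldsymbol\theta_n\to0$, and all its cluster points lie in $\mathcal A_k^\circ(\nu)$.

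**Algorithm 3.3.**

**Initialization:** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_{1-k},\dots,x_1\in H$. For $n=1,2,\dots$ perform the following steps.

**Step 1:** Form
$$w_n=x_n+\sum_{j=1}^k\theta_{n,j}(x_{n+1-j}-x_{n-j}).$$
Let $\lambda_n$ be the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which $y_n=P_C(w_n-\lambda_nFw_n)$ satisfies
$$\lambda_n\|Fw_n-Fy_n\|\le\mu\|w_n-y_n\|.\tag{8}$$

**Step 2:** Put $x_{n+1}=y_n-\lambda_n(Fy_n-Fw_n)$.

For $k=2$ and $\boldsymbol\theta_n\equiv(\theta,\beta)$ this is the algorithm of [15], except that we do not stop when $y_n=w_n$. That event never occurs in our counterexamples.

The next two results show that our assumptions contain those of Theorem 1.1.

**Lemma 3.4.** *Assumption 3.1(iii) holds in each of the following cases.*

*(a) $F$ is quasimonotone and satisfies (4). Then $S=S_D\cup Z$, where $Z=\{s\in C:Fs=0\}$. So (iv) holds if $Z\setminus S_D$ contains no weak continuum, for instance if it is countable.*

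*(b) $F$ is monotone. Then (iv) holds as well.*

*Proof.* Take $s_n,s,b_n$ as in (iii), and $z\in C$. Then $s\in C$ and
$$\langle Fs_n,z-s_n\rangle\ge\langle b_n,z-s_n\rangle\to0.$$
In case (b), monotonicity gives $\langle Fz,z-s\rangle\ge0$, so $s\in S_D=S$.

In case (a), if $\liminf\|Fs_n\|=0$, then $s\in Z$ by (4). Otherwise put, for large $n$,
$$z_n=z+\Big(|\langle b_n,z-s_n\rangle|+\frac1n\Big)\frac{Fs_n}{\|Fs_n\|^2}.$$
Then $z_n\to z$ and $\langle Fs_n,z_n-s_n\rangle>0$. Hence $\langle Fz_n,z_n-s_n\rangle\ge0$, and in the limit $\langle Fz,z-s\rangle\ge0$. Thus $s\in S_D\cup Z\subset S$. Taking $s_n\equiv s\in S$ and $b_n=0$ gives the reverse inclusion. $\square$

**Proposition 3.5.** *Put*
$$A_0=(1+\nu)(1-\theta+\beta)-2\nu\big(\theta^2+(1+\beta)^2\big),$$
$$A_1=(1-\nu)\theta+(1+\nu)\beta+2\nu\theta\beta,\qquad A_2=-4(1-\nu)\beta.$$
*Then $(\theta,\beta)\in\mathcal A_2(\nu)$ if and only if*

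*(a) $-1<\theta-\beta<\frac{1-\nu}{2\nu}$;*

*(b) $2\nu(1-\theta-\beta)^2\le(1+\nu)(1-3\theta-5\beta)$;*

*(c) $|A_1|\ge A_2$ or $A_1^2<A_0A_2$.*

*In particular, $\mathcal A_1(\nu)=(-1,\theta_*(\nu)]$. Every pair allowed in Theorem 1.1 lies in $\mathcal A_2^\circ(\mu)$.*

*Proof.* With $c=\cos\omega$ we have
$$T=1-\theta+\beta-2(\theta+\beta)c-4\beta c^2,\qquad|q|^2=\theta^2+(1+\beta)^2-2\theta(1-\beta)c-4\beta c^2.$$
So $\Phi_\nu=A_0-2A_1c+A_2c^2$. At $c=-1$ this equals $(1+\theta-\beta)(1-\nu-2\nu(\theta-\beta))$, which is positive exactly under (a). Condition (b) says that it is nonnegative at $c=1$. Condition (c) says that it is positive at its interior minimum, if there is one. These three properties characterize positivity on $[-1,1)$. Setting $\beta=0$ gives $\mathcal A_1(\nu)$.

Finally, for $\theta\ge0\ge\beta$ and $E$ as in (5),
$$\Phi_\mu-E=2(1-\mu)\theta(1-c)-2(1+\mu)\beta(1+c)-4\theta\beta(1+\mu c)-4(1-\mu)\beta c^2\ge0.\qquad\square$$

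**Lemma 3.6.** *If $\boldsymbol\theta\in\mathcal A_k(\nu)$, then $q$ has no zero in the closed unit disc, and*
$$0<g(\boldsymbol\theta):=\frac1{q(1)}\le\frac2{1+\nu}.$$

*Proof.* The inequality in (7) is equivalent to $|1-\frac{2\nu}{1+\nu}\Pi(\zeta)|<1$. By the maximum principle it also holds in the open disc. So $\Pi$ has no zero in the closed disc other than $1$, and $f=1/\Pi-\nu/(1+\nu)$ has positive real part in the open disc.

Since $f(0)=1/(1+\nu)$, Harnack's inequality gives, for $0<t<1$,
$$0<\frac1{q(t)}=(1-t)\Big(f(t)+\frac\nu{1+\nu}\Big)\le\frac{1+t+\nu(1-t)}{1+\nu}.$$
Let $t\to1$. $\square$

## 4. Convergence analysis

We use the notation
$$v_n=x_n-x_{n-1},\quad d_n=w_n-y_n,\quad e_n=\lambda_n(Fw_n-Fy_n),\quad u_n=w_n-x_{n+1}.$$
Thus
$$u_n=d_n-e_n=-v_{n+1}+\sum_{j=1}^k\theta_{n,j}v_{n+1-j}.\tag{9}$$

**Lemma 4.1.** *The step size $\lambda_n$ exists, and $(1-\mu)\|d_n\|\le\|u_n\|$. For $\nu$ as in Assumption 3.2 and $p\in S_D$,*
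$$\langle u_n,x_{n+1}-p\rangle+\frac\nu{1+\nu}\|u_n\|^2\ge\lambda_n\langle Fy_n,y_n-p\rangle\ge0.\tag{10}$$

*Proof.* Write $w=w_n$ and $y(\lambda)=P_C(w-\lambda Fw)$. If $y(\gamma)=w$, the first trial succeeds. Otherwise $\|w-y(\lambda)\|/\lambda$ is bounded away from zero on $(0,\gamma]$ by Lemma 2.2. It tends to infinity as $\lambda\to0$ if $w\notin C$. Meanwhile $\|Fw-Fy(\lambda)\|$ tends to $\|Fw-FP_Cw\|$, which is zero if $w\in C$. So (8) holds for all small $\lambda$.

The bound on $\|d_n\|$ follows from $\|e_n\|\le\mu\|d_n\|$. Next,
$$(1+\nu)\langle u_n,d_n\rangle-\|u_n\|^2=\nu\|d_n\|^2+(1-\nu)\langle e_n,d_n\rangle-\|e_n\|^2\ge0.$$
For $\nu=\mu$ the inequality uses $\langle e_n,d_n\rangle\ge-\mu\|d_n\|^2$. For monotone $F$ and $\nu=\mu^2$ it uses $\langle e_n,d_n\rangle\ge0$.

Since $u_n-\lambda_nFy_n\in N_C(y_n)$, we also have
$$\langle u_n,y_n-p\rangle\ge\lambda_n\langle Fy_n,y_n-p\rangle\ge0.$$
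Now (10) follows from $x_{n+1}-p=(y_n-p)+d_n-u_n$. $\square$

We next introduce an auxiliary sequence that moves exactly along $-u_n$. Suppose that positive numbers $t_n$ satisfy
$$t_n=1+\sum_{j=1}^k\theta_{n+j,j}\,t_{n+j}.\tag{11}$$
Put
$$r_{n,i}=\sum_{j=i}^k\theta_{n+j-i,j}\,t_{n+j-i},\qquad z_n=x_n+\sum_{i=1}^kr_{n,i}v_{n+1-i},$$
with $r_{n,k+1}=0$. Then $1+r_{n+1,1}=t_n$ and $r_{n+1,i+1}-r_{n,i}=-\theta_{n,i}t_n$. By (9),
$$z_{n+1}=z_n-t_nu_n.$$

A real symmetric matrix $M$ acts on tuples of vectors by $M[a]=\sum M_{ij}\langle a_i,a_j\rangle$. Matrix identities and inequalities carry over to these forms. For $a=(a_0,\dots,a_k)$ write $a^+=(a_0,\dots,a_{k-1})$ and $a^-=(a_1,\dots,a_k)$. Define
$$G_n[a]=2t_n\Big\langle u,\sum_{i=1}^kr_{n+1,i}a_{i-1}\Big\rangle+\Big(t_n^2-\frac{2\nu t_n}{1+\nu}\Big)\|u\|^2,\qquad u=-a_0+\sum_{j=1}^k\theta_{n,j}a_j.$$
Expanding $\|z_{n+1}-p+t_nu_n\|^2$ and using (10), we obtain, for $p\in S_D$,
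$$\|z_{n+1}-p\|^2+G_n[v_{n+1},\dots,v_{n+1-k}]+2t_n\lambda_n\langle Fy_n,y_n-p\rangle\le\|z_n-p\|^2.\tag{12}$$

For a constant $\boldsymbol\theta\in\mathcal A_k(\nu)$ we take $t_n=g=g(\boldsymbol\theta)$, and write $r_i$ and $G_{\boldsymbol\theta}$ for the resulting coefficients and form. The polynomial $r(\zeta)=\sum r_i\zeta^{i-1}$ then satisfies
$$(1-\zeta)r(\zeta)=gq(\zeta)-1,\qquad\text{so that}\qquad z=g\,q(\tau)x.\tag{13}$$

**Lemma 4.2.** *Let $\boldsymbol\theta\in\mathcal A_k(\nu)$. There are a number $\varepsilon\ge0$, a positive semidefinite matrix $W$, and a real polynomial $D=\sum_{j=0}^kD_j\zeta^j$ with no zero in the closed unit disc except possibly $1$, such that*
$$G_{\boldsymbol\theta}[a]=\varepsilon\sum_{j=0}^k\|a_j\|^2+\Big\|\sum_{j=0}^kD_ja_j\Big\|^2+W[a^+]-W[a^-].\tag{14}$$
*If $\boldsymbol\theta\in\mathcal A_k^\circ(\nu)$, one can take $\varepsilon>0$.*

*Proof.* Call $\sum M_{ij}\zeta^{i-j}$, for $\zeta=e^{i\omega}$, the symbol of $M$. By (13) and $\operatorname{Re}\frac1{1-\zeta}=\frac12$, we have $2\operatorname{Re}(\bar qr)=g|q|^2-T$. Hence $G_{\boldsymbol\theta}$ has symbol
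$$-2g\operatorname{Re}(\bar qr)+\Big(g^2-\frac{2\nu g}{1+\nu}\Big)|q|^2=\frac g{1+\nu}\Phi_\nu.$$
Choose $\varepsilon\ge0$ so that this symbol exceeds $(k+1)\varepsilon$ on $(0,\pi]$, with $\varepsilon>0$ in the interior case. Write the difference as $|D|^2$ by Lemma 2.3(a).

Let $M$ be $G_{\boldsymbol\theta}$ minus the first two forms on the right of (14). Its symbol is zero, so each diagonal of $M$ sums to zero. Therefore the numbers
$$W_{ij}=\sum_{m=0}^{\min(i,j)}M_{i-m,j-m}$$
vanish when $\max(i,j)=k$, and $M[a]=W[a^+]-W[a^-]$. This proves (14).

It remains to show that $W$ is positive semidefinite. Continue any $k$ real initial values by the recursion $q(\tau)b=0$. Along this sequence $u=0$, so $G_{\boldsymbol\theta}$ vanishes, and (14) shows that the values of $W$ are nonincreasing. They tend to zero by Lemmas 3.6 and 2.4(a). So the initial value is nonnegative. $\square$

**Lemma 4.3.** *For each compact $K\subset\mathcal A_k^\circ(\nu)$ there are $\delta,\varepsilon>0$ with the following property. If $\boldsymbol\theta_n\in K$ and $\|\boldsymbol\theta_{n+1}-\boldsymbol\theta_n\|\le\delta$ for all $n$, then (11) has a bounded solution with $t_n\ge\varepsilon$, and there is a bounded sequence of positive semidefinite matrices $W_n$ such that*
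$$G_n[a]\ge\varepsilon\sum_{j=0}^k\|a_j\|^2+W_{n+1}[a^+]-W_n[a^-].\tag{15}$$

*Proof.* By Lemma 4.2, each $\boldsymbol\theta\in K$ admits a positive semidefinite $W$ for which $G_{\boldsymbol\theta}[a]-W[a^+]+W[a^-]$ is positive definite. This condition is open in $\boldsymbol\theta$ and convex in $W$. A partition of unity therefore gives a continuous choice $W(\boldsymbol\theta)$ on $K$. By compactness there is $\varepsilon>0$ such that, on $K$,
$$g\ge2\varepsilon\quad\text{and}\quad G_{\boldsymbol\theta}[a]-W(\boldsymbol\theta)[a^+]+W(\boldsymbol\theta)[a^-]\ge2\varepsilon\sum_j\|a_j\|^2.\tag{16}$$

Below, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $n$ and over all sequences allowed in the statement.

Let $h(\boldsymbol\theta)=(h_i(\boldsymbol\theta))_{i\ge0}$ be the Taylor coefficients of $1/q$. By Lemma 3.6 they lie in the convolution algebra $\ell^1$. Inversion is continuous in that algebra, so $h:K\to\ell^1$ is bounded and uniformly continuous. Define operators on $\ell^\infty$ by
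$$(\Lambda f)_n=f_n-\sum_{j=1}^k\theta_{n+j,j}f_{n+j},\qquad(Rf)_n=\sum_{i\ge0}h_i(\boldsymbol\theta_n)f_{n+i}.$$
The expression for $(\Lambda Rf)_n$ involves only $\boldsymbol\theta_n,\dots,\boldsymbol\theta_{n+k}$. If all of these are replaced by $\boldsymbol\theta_n$, it becomes $f_n$. Hence $\|\Lambda R-I\|=o(1)$.

For small $\delta$, the sequence $t=R(\Lambda R)^{-1}\mathbf 1$ is thus well defined and solves (11). Since $(R\mathbf 1)_n=g(\boldsymbol\theta_n)$ and $\|R\|\le\max_K\|h\|_1$, we have $t_n=g(\boldsymbol\theta_n)+o(1)$. It follows that $G_n=G_{\boldsymbol\theta_n}+o(1)$. With $W_n=W(\boldsymbol\theta_n)$ we also have $W_{n+1}=W_n+o(1)$. For small $\delta$, (16) now gives $t_n\ge\varepsilon$ and (15). $\square$

The weights $t_n$ depend on future parameters, but they occur only in the analysis of a given run. So it does not matter how the $\boldsymbol\theta_n$ were chosen.

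**Lemma 4.4.** *Under Assumptions 3.1(i) and 3.2, $\{x_n\}$ is bounded, $v_n\to0$, and $\lim\|x_n-p\|$ exists for every $p\in S_D$.*

*Proof.* Put
$$\Gamma_n=\|z_n-p\|^2+W_n[v_n,\dots,v_{n+1-k}]\ge0,$$
where $W_n\equiv W$ in case (a).

In case (b), discard finitely many indices. By (12) and (15),
$$\Gamma_{n+1}+\varepsilon\sum_{j=0}^k\|v_{n+1-j}\|^2+2t_n\lambda_n\langle Fy_n,y_n-p\rangle\le\Gamma_n.\tag{17}$$
Hence $\Gamma_n$ converges, $\sum\|v_n\|^2<\infty$, and $\{z_n\}$ is bounded. Since $z_n-x_n\to0$, $\{x_n\}$ is bounded.

In case (a), (12) and (14) give
$$\Gamma_{n+1}+\|(D(\tau)v)_{n+1}\|^2\le\Gamma_n.$$
So $\Gamma_n$ converges, $\{z_n\}$ is bounded and $D(\tau)v\to0$. By (13) and Lemmas 3.6 and 2.4(a), $\{x_n\}$ is bounded. Write $D=(1-\zeta)^mD_*$, where $m\ge0$ and $D_*$ has no zero in the closed disc. Lemma 2.4(a) gives $(1-\tau)^{m+1}x\to0$, and Lemma 2.4(b) gives $v_n\to0$.

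In both cases $\Gamma_n-\|x_n-p\|^2\to0$, which proves the last claim. $\square$

**Lemma 4.5.** *Under Assumptions 3.1(i)–(iii) and 3.2, every weak cluster point of $\{x_n\}$ lies in $S$.*

*Proof.* By (9) and Lemmas 4.1 and 4.4, $w_n-x_n\to0$ and $d_n\to0$. Let $\bar\lambda_n=\gamma$ if $\lambda_n=\gamma$, and $\bar\lambda_n=\lambda_n/l$ otherwise. Put $s_n=P_C(w_n-\bar\lambda_nFw_n)$. Lemma 2.2 gives $\|w_n-s_n\|\le\|d_n\|/l\to0$. By uniform continuity on bounded sets, $Fw_n-Fs_n\to0$.

If $\lambda_n=\gamma$, then $\|w_n-s_n\|/\bar\lambda_n=\|d_n\|/\gamma$. Otherwise the trial $\bar\lambda_n$ failed, so this quotient is less than $\|Fw_n-Fs_n\|/\mu$. Consequently
$$b_n:=\frac{w_n-s_n}{\bar\lambda_n}-Fw_n+Fs_n\to0,\qquad b_n\in Fs_n+N_C(s_n).$$
Since $s_n-x_n\to0$, Assumption 3.1(iii) applies. $\square$

**Theorem 4.6.** *Under Assumptions 3.1 and 3.2, every sequence $\{x_n\}$ generated by Algorithm 3.3 converges weakly to a point of $S$. The limit lies in $S_D$ if $F$ is monotone, or if $F$ is quasimonotone, satisfies (4) and has no zero in $C$.*

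*Proof.* Let $\Omega\subset S$ be the set of weak cluster points. If $p,p'\in\Omega\cap S_D$, then $\langle x_n,p-p'\rangle$ converges by Lemma 4.4. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, so $p=p'$.

Thus $\Omega\cap S_D$ has at most one point. If $\{x_n\}$ did not converge weakly, Lemma 2.4(c) would give a weak continuum in $\Omega\setminus S_D$, contrary to Assumption 3.1(iv). The last assertion follows from Lemma 3.4. $\square$

We turn to the converse. A counterexample must reproduce a prescribed orbit through the projection and the line search, while remaining pseudomonotone, or monotone, on the whole space.

**Theorem 4.7.** *Fix $k,\gamma,l,\mu$ and let $\boldsymbol\theta_n\equiv\boldsymbol\theta$.*

*(a) If $\boldsymbol\theta\notin\mathcal A_k(\mu)$, there is a VIP with $\dim H\le3$ and $S_D\ne\emptyset$, whose operator is $C^\infty$, Lipschitz and pseudomonotone on $H$ and has no zero in $C$, with the following property. For suitable starting points, $y_n\ne w_n$ for all $n$ and $\{x_n\}$ does not converge.*

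*(b) If $\boldsymbol\theta\notin\mathcal A_k(\mu^2)$, the same holds with $\dim H\le5$ and an affine monotone operator.*

*Proof.* Rescaling $F$, we may assume $\gamma=1$. In each example the first trial step will be accepted. Let $\nu=\mu$ in (a) and $\nu=\mu^2$ in (b).

Choose $\zeta\ne1$ on the unit circle at which (7) fails. Then $\Pi(\zeta)\ne1$. The number $U=\Pi(\zeta)/(\Pi(\zeta)-1)$ satisfies $U\ne1$, and the failure of (7) becomes
$$\operatorname{Re}U\ge\frac{|U|^2}{1+\nu}.\tag{18}$$
Consider the nonconvergent complex sequence $\hat x_{n+1}=(1-U)\zeta^{-n}$. Its extrapolated points are
$$\hat w_n=(1-\Pi(\zeta))\hat x_{n+1}=\zeta^{-n}.$$
We construct problems on which one Tseng step multiplies these points by $1-U$. We identify $\mathbb C$ with $\mathbb R^2$.

**Case 1: $U=0$, in (a) or (b).** Let $H=\mathbb C\times\mathbb R$, $C=\mathbb C\times\{0\}$ and $F(x,s)=(0,1+\mu s)$. This operator is affine and monotone, and $S_D=C$. From $w=(x,\sigma)$ we get $y=(x,0)$, equality in (8), and the next iterate $(x,\mu\sigma)$. So the first component can follow $\hat x_n$.

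It remains to keep the second component $\sigma_n$ of $w_n$ nonzero. Each $\sigma_n$ is a linear functional of the starting values of the second component. The equation $\mu(1-\Pi(\xi))=1$ has a root $\xi\ne0$, and $\xi^{-n}$ is a complex solution of the recursion with all $\sigma_n\ne0$. So none of these functionals is zero. Choose starting values outside their countably many kernels.

**Case 2: $U=1+\mu$, in (a).** Let $H=\mathbb R$, $C=[0,\infty)$ and $F=2-\mu\chi$. Here $\chi$ is smooth and Lipschitz, $|\chi|\le3/2$, and $\chi(s)=s$ on $[-1,1]$. Being positive, $F$ is pseudomonotone, and $S_D=\{0\}$.

From $w\in[-1,1]$ we get $y=0$, equality in (8), and the next iterate $-\mu w=(1-U)w$. Hence $x_n=\operatorname{Re}(e^{i\phi}\hat x_n)$ is a run. Choose $\phi$ so that no $w_n=\operatorname{Re}(e^{i\phi}\zeta^{-n})$ vanishes. Since $\zeta\neq1$, this run does not converge.

**Case 3: $U\notin\{0,1+\mu\}$, in (a).** Put
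$$Y=1-\frac U{1+\mu},\qquad\rho=|Y|,\qquad\kappa=\frac UY,\qquad h=\frac{|\kappa|^2}{1+\mu},\qquad\eta=\frac{1+\mu}{\rho^2}-1.$$
By (18), $0<\rho^2\le1-|U|^2/(1+\mu)^2<1$, so $h,\eta>0$. From $\rho^2\kappa=U\bar Y=U-|U|^2/(1+\mu)$ we get
$$\operatorname{Re}\kappa\ge0,\qquad\kappa+h=U/\rho^2.$$

Choose a smooth convex function $\psi$ on $\mathbb R$ with $\psi'=0$ on $(-\infty,\sqrt{1+\rho^2}\,]$ and $\psi'=\sqrt2\,h$ on $[\sqrt2,\infty)$. On $H=\mathbb C\times\mathbb R$ define
$$\Psi(x,s)=\psi\Big(\sqrt{1+|x|^2}+\frac{\eta s}{\sqrt2\,h}\Big),\qquad A(x,s)=(\kappa x,1)+\nabla\Psi(x,s).$$
The function $\Psi$ is convex with Lipschitz gradient. So $A$ is smooth, Lipschitz and monotone, and its last component is at least $1$.

Let $\varphi$ be a smooth positive function on $H$ that equals $1$ on the ball of radius $\rho$ and equals $\rho^2/(1+\mu)$ outside the open unit ball. Set
$$F=\varphi A,\qquad C=\mathbb C\times\{0\}.$$
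Then $F$ is smooth, Lipschitz, pseudomonotone and nowhere zero. Since $F(0)=(0,1)$, we have $0\in S=S_D$. By construction,
$$F(x,0)=(\kappa x,1)\quad\text{if }|x|=\rho,\qquad F(x,0)=\Big(\frac{Ux}{1+\mu},1\Big)\quad\text{if }|x|=1.$$
From $w=(x,0)$ with $|x|=1$ we therefore get $y=(Yx,0)\ne w$ and $Fy=(Ux,1)$. Thus $Fw-Fy=-\mu(w-y)$. So (8) holds, and the next iterate is $((1-U)x,0)$. Hence $(\hat x_n,0)$ is a run.

**Case 4: $U\ne0$, in (b).** Give $\mathbb C^2$ its Hermitian product $(\cdot|\cdot)$, linear in the first variable. Put
$$w=(1,0),\quad u=Uw,\quad d=\frac U{1+\mu^2}(1,\mu),\quad e=d-u=\frac U{1+\mu^2}(-\mu^2,\mu),\quad y=w-d.$$
Then $(e|d)=0$ and $\|e\|=\mu\|d\|$. Also $\operatorname{Re}(u|y)\ge0$ by (18).

The vectors $y,d$ form a basis of $\mathbb C^2$, so we can define a complex linear map $A$ by
$$Ad=e,\qquad(Ay|y)=(u|y),\qquad(Ay|d)=-(y|e).$$
For $a,b\in\mathbb C$ the mixed terms of $(A(ay+bd)\,|\,ay+bd)$ have a purely imaginary sum. Hence
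$$\operatorname{Re}\big(A(ay+bd)\,\big|\,ay+bd\big)=|a|^2\operatorname{Re}(u|y)\ge0,$$
and $A$ is monotone.

Let $H=\mathbb C^2\times\mathbb R$, $C=\mathbb Cy\times\{0\}$ and $F(x,s)=(Ax,1)$. Then $0\in S_D$. The vector $w-Aw-y=u-Ay$ is orthogonal to $\mathbb Cy$. So from $(w,0)$ the projection step gives $(y,0)\neq(w,0)$, (8) holds with equality, and the next iterate is $(y+e,0)=((1-U)w,0)$. By complex linearity, $(\hat x_nw,0)$ is a run. $\square$

**Corollary 4.8.** *For constant parameters $\boldsymbol\theta$ and any $\gamma,l,\mu$, the following are equivalent.*

*(i) $\boldsymbol\theta\in\mathcal A_k(\mu)$.*

*(ii) Algorithm 3.3 converges weakly from all starting points on every problem satisfying Assumption 3.1.*

*(iii) It does so on every problem satisfying the hypotheses on $F$ and $S_D$ in Theorem 1.1.*

*For monotone problems satisfying Assumption 3.1(i) and (ii), the corresponding necessary and sufficient condition is $\boldsymbol\theta\in\mathcal A_k(\mu^2)$.*

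*Proof.* Combine Lemma 3.4 with Theorems 4.6 and 4.7. Condition (4) is automatic in finite dimensions. $\square$

## 5. Linear convergence

A linear rate is proved in [15, Theorem 5.1] only for $\beta=0$. The next result covers all constant parameters in the interior of the exact range, as well as slowly varying ones.

**Theorem 5.1.** *Let $F$ be $L$-Lipschitz and $\alpha$-strongly pseudomonotone, let $p\in S$, and let Assumption 3.2(b) hold. Then $\|x_n-p\|\le c\rho^n$ for some $c>0$ and $\rho\in(0,1)$.*

*Proof.* We have $p\in S_D$ and $\langle Fy_n,y_n-p\rangle\ge\alpha\|y_n-p\|^2$. Also $\lambda_n\ge\min\{\gamma,\mu l/L\}$, because every trial step at most $\mu/L$ passes (8). Put
$$\Delta_n=\|y_n-p\|^2+\sum_{j=0}^k\|v_{n+1-j}\|^2.$$
By (17), there is $c_1>0$ with $\Gamma_n-\Gamma_{n+1}\ge c_1\Delta_n$ for large $n$.

By (9) and Lemma 4.1, the norms of $z_n-x_n$, $x_n-w_n$ and $d_n$ are bounded by a fixed multiple of $\sum_{j=0}^k\|v_{n+1-j}\|$. So both $\Gamma_n$ and $\|x_n-p\|^2$ are at most $c_2\Delta_n$, for some $c_2>c_1$. Hence, for large $n$,
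$$\Gamma_{n+1}\le(1-c_1/c_2)\Gamma_n,\qquad\|x_n-p\|^2\le(c_2/c_1)\Gamma_n.\qquad\square$$

To measure the benefit of constant inertia, take $C=H=\mathbb R$ and $Fx=\alpha x$ with $0<\gamma\alpha\le\mu$. Then
$$x_{n+1}=(1-\gamma\alpha+\gamma^2\alpha^2)w_n.\tag{19}$$
For $\boldsymbol\theta\in\mathcal A_k(\nu)$, Lemma 3.6 shows that the only zero of $\Pi$ in the closed disc is a simple zero at $1$. Perturbing this zero, we find that (19) has convergence factor $1-g(\boldsymbol\theta)\gamma\alpha+O(\alpha^2)$ as $\alpha\to0$. So $g(\boldsymbol\theta)=1/(1-\sum\theta_j)$ is the asymptotic speed-up over the method without inertia. Let $g_k(\nu)$ be its supremum over $\mathcal A_k(\nu)$.

**Proposition 5.2.** *(a) $g_2(\nu)>g_1(\nu)=1/(1-\theta_*(\nu))$. Every $(\theta,\beta)\in\mathcal A_2(\nu)$ with $g(\theta,\beta)>g_1(\nu)$ has $\beta<0$.*

*(b) $g_k(\nu)\le\min\{\frac2{1+\nu},\,1+\cos\frac\pi{k+2}\}$. The first bound is the limit of $g_k(\nu)$ as $k\to\infty$, and the second is its limit as $\nu\to0$.*

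*Proof.* (a) With $\sigma=\theta+\beta$, condition (b) of Proposition 3.5 reads
$$2\nu(1-\sigma)^2\le(1+\nu)(1-3\sigma-2\beta).$$
For $\beta\ge0$ this forces $\sigma\le\theta_*(\nu)$. For $\sigma=\theta_*(\nu)$ and $\beta<0$ it is strict. The other two conditions hold in a neighbourhood of $(\theta_*(\nu),0)$. So for small $\beta<0$ we can increase $\sigma$ beyond $\theta_*(\nu)$.

(b) The first bound is Lemma 3.6. For $0<\rho<\frac{1-\nu}{1+\nu}$, the power series $q=1/(1+\rho\zeta)$ gives
$$\Phi_\nu=|q|^2\big((1+\nu)(1-\rho)-2\nu\big)>0.$$
The quotients in (6) are at most $j^2$, so the functions $\Phi_\nu$ of its Taylor polynomials converge uniformly to this one. These polynomials are therefore admissible for large $k$, and their speed-ups tend to $1+\rho$. Let $\rho\to\frac{1-\nu}{1+\nu}$.

For the second bound, note that $T\ge0$. By (6), $T$ has mean $-\Pi'(1)=q(1)$, while $(1-\cos\omega)T$ has mean $\Pi(0)=1$. Lemma 2.3(b) gives $1\le q(1)(1+\cos\frac\pi{k+2})$.

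Conversely, every strictly positive cosine polynomial $T$ of degree at most $k$, normalized so that $(1-\cos\omega)T$ has mean $1$, arises from some $\boldsymbol\theta$ through (6). This $\boldsymbol\theta$ lies in $\mathcal A_k(\nu)$ for small $\nu$. Such polynomials approximate the extremal one in Lemma 2.3(b). $\square$

The pairs allowed in Theorem 1.1 satisfy $\theta+\beta<\frac{1-\mu}{3+\mu}<\theta_*(\mu)$. In this measure, none of them is as fast as the best single inertial term.

## 6. Numerical examples

The following are direct evaluations of Proposition 3.5 for $\mu=0.1$, the value used in the experiments of [15]. Theorem 1.1 then requires $\theta<9/31$ and gives $g<1.41$. The best single term in $\mathcal A_1(0.1)$ gives $g\approx1.437$.

| $(\theta,\beta)$ | $\nu$ | $A_0$ | $A_1$ | $A_2$ | Conclusion |
|---|---|---|---|---|---|
| $(0.5,-0.13)$ | $0.1$ | $0.20562$ | $0.294$ | $0.468$ | in $\mathcal A_2^\circ(0.1)$ |
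| $(-1.4,-0.5)$ | $0.1$ | $1.648$ | $-1.67$ | $1.8$ | in $\mathcal A_2^\circ(0.1)$ |
| $(0.6,-0.25)$ | $0.01$ | $0.13305$ | $0.3385$ | $0.99$ | in $\mathcal A_2^\circ(0.01)$ |
| $(0.6,-0.25)$ | $0.1$ | $-0.0195$ | $0.235$ | $0.9$ | not in $\mathcal A_2(0.1)$ |

In the first three rows $A_2>0$ and $A_1^2<A_0A_2$. In the last row $\Phi_\nu(\pi/2)=A_0<0$.

**Example 6.1.** The pair $(0.5,-0.13)$ gives convergence on every problem satisfying Assumption 3.1, and has $g\approx1.587$. By convexity and Assumption 3.2(b), the nonconvergent choice $\boldsymbol\theta_n=(\sin^2\sqrt n)\,(0.5,-0.13)$ also gives convergence.

**Example 6.2.** The pair $(0.6,-0.25)$ gives convergence on every monotone problem satisfying Assumption 3.1. It fails on a smooth pseudomonotone one.

**Example 6.3.** The restriction on jumps in Assumption 3.2(b) cannot be dropped. Alternate between the pairs in the first two rows. The period matrix of $v_{n+1}=\theta_nv_n+\beta_nv_{n-1}$ has trace $-1.33$ and determinant $0.065$, so it has an eigenvalue below $-1$. Thus (19) has exponentially growing solutions for $\alpha=0$. By continuity of the spectral radius, it also has them for small $\alpha>0$.

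## 7. Final remark

For constant parameters, Corollary 4.8 settles which multi-step inertial versions of Tseng's method with the Armijo-like rule converge on all problems of Theorem 1.1, and which converge on all solvable monotone problems with an operator uniformly continuous on bounded sets. This is a worst-case statement: a particular problem or starting point may tolerate more inertia. For varying parameters our condition is only sufficient, although the open set $\mathcal A_k^\circ(\nu)$ cannot be replaced in it by a larger open set. We have not computed the jump bound $\delta(K,\nu)$, and its largest possible value remains open.
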